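# Finite-Context Policies for Regime-Switching MDPs: Nearly Matching Bounds on Tracking Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that operates across hidden regimes has to remember something about its past. Shi showed that in a regime-switching MDP, a policy that reads only the current state can have linear regret against the regime-aware benchmark. We determine how much of this gap survives when the policy reads its last $k$ transitions and each regime lasts at least $L$ slots. We treat finite MDPs whose regimes are known, ergodic, have a common support, and have unique and pairwise distinct optimal policies. We prove three lower bounds and construct one policy that meets all three up to factors polynomial in $k$, one of which sits in an exponent.

The bounds yield a dichotomy. Suppose that no two optimal policies agree along a cycle. Then the optimal regret per slot falls from $L^{-o(1)}$ to $L^{-1/2+o(1)}$ at $k=\log_\Lambda\log L+O(\log\log\log L)$, where $\Lambda$ is the growth rate of the number of paths in the MDP. It stays at that level for all larger $k=o(\log L)$, and it is $L^{-\gamma(\kappa)+o(1)}$ at $k\sim\kappa\log L$, for an explicit $\gamma$. If two optimal policies do agree along a cycle, the regret per slot is $L^{-o(1)}$ for every $k=o(\log L)$.

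## 1 Introduction

Networked systems move between operating regimes that the controller cannot see, and the best control rule moves with them. Shi [1] models this as a *regime-switching MDP* (RS-MDP) and compares a controller with the benchmark that always plays the optimal policy of the active regime. Theorems 1 and 2 of [1] give an instance in which every policy that reads only the current state has linear regret, however slowly the regimes switch.

A common remedy is to give the policy a *context*, namely its last $k$ states, actions and costs. This defeats the instance of [1] already at $k=2$, because there one observed cost reveals the regime. We ask how far the impossibility extends when observations are noisy.

### 1.1 Why a Context Does Not Simply Remove the Gap

A context is more than a sample of recent data. It contains the agent's own actions, so the agent can use it to pass messages to itself. There are three obstacles to doing so.

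- *Capacity.* There are finitely many contexts, which limits the evidence they can hold.
- *Forgetting.* While two optimal policies prescribe the same actions, the context does not show which of them the agent is following.
- *Detection.* Writing a message requires suboptimal actions. An agent that plays optimally must therefore notice a switch from $k$ raw observations.

Under our assumptions, these are the only obstacles.

### 1.2 Main Contributions and Results

Let $\mathcal E(k,L)$ be the smallest worst-case regret per slot of a policy with context length $k$, when each regime lasts at least $L$ slots. All results concern finite RS-MDPs with known regimes that satisfy Assumptions 1–3 (common support, mixing, conflicting optima).

- **Impossibility results (Section 4).** Each obstacle gives a lower bound on $\mathcal E(k,L)$, valid for every instance and every parameterization of the policy.
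- **Algorithm (Section 5).** We construct a gate over the per-regime optimal policies whose entire internal state can be read from its last $k$ transitions.
- **Performance guarantees (Section 6).** The gate nearly meets all three bounds. With $k^*=\log_\Lambda\log L$ and $L\to\infty$, this gives the following values of $\mathcal E(k,L)$.

| Context length | No shared cycle | Shared cycle |
|---|---|---|
| $k^*-k\to\infty$ | $L^{-o(1)}$ | $L^{-o(1)}$ |
| $k^*+C\log k^*\le k=o(\log L)$ | $L^{-1/2+o(1)}$ | $L^{-o(1)}$ |
| $k\sim\kappa\log L$ | $L^{-\gamma(\kappa)+o(1)}$ | $L^{o(1)}(\chi_k+L^{-\gamma(\kappa)})$ |

A *shared cycle* is a closed path on which two optimal policies agree. The quantities $\Lambda$ and $\chi_k$ are defined in Section 3.3, and $\gamma$ in Section 6.2.

## 2 Related Work

**Regime-switching MDPs.** The model, benchmark and minimum segment length come from [1]. With frozen parameters, the mixture policy of [1] has $k=0$. The learning algorithm of [1] carries real-valued parameters from slot to slot, so it lies outside our policy class. We use none of its guarantees.

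**Finite memory in a fixed environment.** Robbins [2] introduced the two-armed bandit that remembers its last few tosses. Smith and Pyke [3] and Samuels [4] improved his rule. Keeping records in one's own choices, and starting tests at rare random times, are ideas from this line of work. Hellman and Cover [5, 6] solved the finite-automaton versions; see [7] for a survey. Our Theorem 1 adapts their bound. In these works the environment neither switches nor has a state, so forgetting and detection do not arise.

**Bounded recall.** Counting by means of long non-repeating sequences is a known device in repeated games [8, 9]. Schneider and Vodrahalli [10] obtain regret of order $k^{-1/2}$ per round for learners that see only the last $k$ reward vectors.

**Finite windows in POMDPs.** Filter stability gives errors that decay exponentially in the window length [11, 12], and limits of finite-memory control are studied in [13]. An exponential bound needs a window of order $\log L$ to reach an error polynomial in $1/L$. We show that this order is necessary exactly when a shared cycle exists, and that $\log\log L$ suffices otherwise.

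**Change detection.** Lai [14] showed that a window of length about $\log L$ divided by the Kullback–Leibler divergence suffices for asymptotically optimal detection. That length reappears at the upper end of our curve $\gamma$. Garivier and Moulines [15] give sliding-window algorithms and a square-root lower bound for switching bandits. Their hard switches are invisible to the arm being played, whereas our square-root plateau occurs even when every switch is visible. Passive sliding-window detection of regimes is studied in [16]. We know of no earlier work that identifies the plateau or the shared-cycle dichotomy.

## 3 Problem Formulation

### 3.1 Regime-Switching MDP

There are $n$ states, a finite action set containing $0$ and $1$, and $Z\ge2$ regimes. In slot $t$ the agent plays $a_t$ in state $s_t$, and then observes a cost in $[0,1]$ and the next state. Their joint law has finite support and depends on $(s_t,a_t)$ and the hidden regime $z_t$. Unlike [1], we allow the cost to be random. The initial state is fixed.

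A *transition* is a tuple $e=(s,a,o,s')$, where $o$ is the observed cost. Its probability given $(s,a)$ in regime $z$ is $P_z(e)$. A *path* $w$ is a sequence of consecutive transitions of positive probability, and $P_z(w)$ is the product of their probabilities.

**Assumption 1 (Common support).** The transitions of positive probability are the same in all regimes. Let $p$ be the smallest positive value of $P_z(e)$.

**Assumption 2 (Mixing).** Every deterministic stationary policy induces an irreducible aperiodic state chain. Fix $n_0\ge1$ and $\alpha\in(0,1)$ such that all $n_0$-step transition probabilities of these chains are at least $\alpha$, in every regime.

**Assumption 3 (Conflicting optima).** Each regime $z$ has a unique deterministic stationary policy $\pi_z$ of minimal average cost, called *expert $z$*. Distinct regimes have distinct experts.

The constants $c,C>0$ depend only on the RS-MDP and may change from line to line. The same holds for the thresholds implied by "large $k$" and "large $L$".

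### 3.2 Policy Class and Performance Metric

The *context* in slot $t$ consists of $s_t$ and the last $\min\{k,t-1\}$ transitions. A *$k$-context policy* is a fixed map from contexts to distributions over actions. It may be designed using the laws $P_z$ and the value of $L$. It has no clock and no other memory.

As in [1], $\mathrm{Reg}(T)$ is the expected cost of the policy over $T$ slots minus that of the benchmark playing $\pi_{z_t}$, and $S_T$ is the number of switches. Define

$$\mathcal E(k,L)=\inf_{\pi}\ \sup_{(z_t)}\ \limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{T}.$$

The infimum is over $k$-context policies. The supremum is over deterministic regime sequences whose constant segments all have length at least $L$.

A *mistake* is a slot with $a_t\ne\pi_{z_t}(s_t)$. Let $M_T$ be the expected number of mistakes in the first $T$ slots.

**Lemma 1 (Regret counts mistakes).** *There are constants $a_-,a_+>0$ and $H\ge0$ such that, for every policy and regime sequence,*
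$$a_-M_T-2H(S_T+1)\le \mathrm{Reg}(T)\le a_+M_T+2H(S_T+1).$$

### 3.3 Three Quantities of an Instance

**Capacity.** Let $B(s,s')$ be the number of transitions of positive probability from $s$ to $s'$, and let $\Lambda\ge2$ be the spectral radius of $B$. By the Perron–Frobenius theorem, $\Theta(\Lambda^k)$ paths of length $k$ leave each state.

**Forgetting.** Let $\mathcal W_k^z$ be the set of paths of length $k$, with any starting state, whose actions all follow $\pi_z$. Put
$$\chi_k=\max_{z\ne y}\sum_{w\in\mathcal W_k^z\cap\mathcal W_k^y}\min\{P_z(w),P_y(w)\}.$$

**Detection.** For $f:\mathcal W_k^z\to[0,1]$, write $P_xf=\sum_wP_x(w)f(w)$. Put
$$\psi_k(L)=\max_{z\ne y}\ \min_{f:\mathcal W_k^z\to[0,1]}\Big\{P_zf+\frac1{L\,P_yf}\Big\}.\tag{1}$$
One can read $f$ as an alarm rule. The first term is its false-alarm rate, and the second is its delay divided by $L$.

**Lemma 2 (Elementary bounds).**

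1. $\max\{1/(nL),\ p^{k/2}L^{-1/2}\}\le\psi_k(L)\le2L^{-1/2}$.
2. *For $k\ge n$, we have $\psi_k(L)\le C\psi_{k+1}(L)$ and $\chi_k\le C\chi_{k+1}$.*
3. *Without a shared cycle, $\chi_k=0$ for $k\ge n$. With one, $p^k\le\chi_k\le Ce^{-ck}$.*

Both lemmas are proved in Appendix A.

## 4 Impossibility Results

### 4.1 Impossibility I: A Context Holds Limited Evidence

**Theorem 1.** *Under Assumptions 1–3, $\mathcal E(k,L)\ge e^{-C\Lambda^k}$ for all $k\ge0$ and $L\ge1$.*

Thus the linear regret found in [1] persists at every finite context length.

*Proof sketch.* The context is a Markov chain on $O(\Lambda^k)$ states. Changing the regime changes each transition probability by a bounded factor, and hence each long-run frequency by a factor $e^{O(\Lambda^k)}$. See Appendix B.

### 4.2 Impossibility II: Agreement Between Experts Erases Memory

**Theorem 2.** *Under Assumptions 1–3, $\mathcal E(k,L)\ge c\chi_k/k$ for all $k,L\ge1$.*

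*Proof sketch.* After $k$ slots on which two experts agree, the agent must choose between them on those slots alone. It can avoid this situation only by making a mistake on purpose. See Appendix C.

### 4.3 Impossibility III: Optimal Play Delays Detection

**Theorem 3.** *Under Assumptions 1–3, $\mathcal E(k,L)\ge c\,\psi_k(L)/k^2$ for all large $k$ and $L$.*

By Lemma 2, no context of length $o(\log L)$ beats $L^{-1/2-o(1)}$, however easy the regimes are to distinguish.

*Proof sketch.* A policy with small regret in regime $z$ rarely leaves expert $z$. Its rule for leaving is an alarm rule in (1), so it reacts slowly to a well-timed switch. See Appendix D.

## 5 Algorithm Design: A Gate Stored in Its Own Context

### 5.1 Technical Difficulties and Design Ideas

The agent alternates between *rests*, in which it follows one expert, and *reviews*, in which it decides whether to change expert. Fix a large constant $C_0$ and put
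$$r=\lceil C_0\log k\rceil,\qquad \ell=2r+1,\qquad b=k-2\ell.$$

**D1 (Messages must be recognizable).** An expert driven by random states may produce any action word. We therefore combine a synchronizing prefix, in the manner of Gilbert [17], with behavior that no expert can produce. A *header* occupies $\ell$ slots and has the following parts, in order.

1. The action word $0^r1$.
2. A part of $n+1$ slots. The agent plays $0$ on its first visit to a state within this part and $1$ on later visits, so some state receives both actions.
3. A *probe*, which plays each action for $\lceil C_1\log k\rceil$ consecutive slots, where $C_1$ is a large constant. Its *guess* is the maximum-likelihood regime, with ties broken by index.
4. A *message* of $O(\log k)$ bits, written with the actions $0$ and $1$.
5. Action $1$ in all remaining slots, of which there are at least $n_0$.

These parts fit when $C_0$ is large enough. Every header has an action word of the form $0^r1*^{r-1}1$, where $*$ is any action.

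**D2 (Long tests need a clock).** A header cannot count to $\Lambda^k$, so the count is kept in whole transitions. Fix a state $s^\circ$. Let $U$ be the set of paths of length $b$ from $s^\circ$ whose action word does not contain $0^r$. Fix an order on transitions, and list $U$ as $u_1,u_2,\dots$ in colexicographic order, comparing last transitions first. Put $\iota_1=0$. For $j\ge2$, let $\iota_j$ be the last position at which $u_{j-1}$ and $u_j$ differ.

*Tick $j$* plays the actions of $u_j$. It *fails*, and stops at once, if a realized transition differs from the corresponding transition of $u_j$. Ticks rarely succeed, but their success probabilities affect right and wrong conclusions almost equally.

**D3 (False alarms must be cheap).** A review uses tests of doubling length and stops as soon as one confirms the current expert. Let $m\ge0$ be the least integer with $k^22^m\ge\log L$.

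**D4 (The current expert must not be forgotten).** Among the regimes $z$ with $w\in\mathcal W_b^z$, call the one maximizing $P_z(w)$ the *owner* of $w$, with ties broken by index. Let $f_{zy}$ attain the minimum in (1) for the pair $(z,y)$ at length $b$. For $w\in\mathcal W_b^z$, define
$$f_z(w)=\begin{cases}\max_{y\ne z}f_{zy}(w)&\text{if $z$ owns $w$},\\ 1&\text{otherwise.}\end{cases}$$
If $y\ne z$ owns $w$, then $w$ follows both experts and $P_z(w)\le P_y(w)$. Hence
$$P_zf_z\le Z\big(\chi_b+\psi_b(L)\big),\qquad P_yf_z\ge\frac1{L\psi_b(L)}\quad(y\ne z).\tag{2}$$

### 5.2 Main Algorithm

**Algorithm 1.** The parameters are $k$ and $L$, with $\log L\le|U|$. Start with $z=1$ and repeat: play a header, run Rest$(z)$, and set $z\leftarrow$ Review$(z)$.

- **Rest$(z)$.** Follow $\pi_z$ for $b$ slots. In each later slot, let $w$ be the last $b$ transitions. With probability $f_z(w)$, play the smallest action other than $\pi_z(s_t)$ and end the rest. Otherwise play $\pi_z(s_t)$.
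- **Review$(z)$.** For $i=0,\dots,m$, run Stage$(i)$, and return $z$ at once if the stage returns $z$. If no stage does, return the result of Stage$(m)$.
- **Stage$(i)$.** Repeat Attempt$(i)$ until a batch of $k^2$ votes has been cast. If they agree, return their common value. Otherwise start a new batch.
- **Attempt$(i)$.** For $j=1,\dots,2^i$, play a header and then, if $j<2^i$, tick $j$. A failed tick ends the attempt without a vote. If all ticks succeed and all $2^i$ guesses agree, vote for that guess.

Since $\log L\le|U|$, all required ticks exist.

The slots between consecutive headers form a *body*, which is a rest, a tick, or empty. The message in a header records:

- the current expert and the type of the next body;
- the stage index and the number of votes in the current batch;
- the common value of those votes, and the common value of the guesses in the current attempt up to and including this header, each replaced by $\bot$ if there is none;
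- the number $\iota_j$, if tick $j$ comes next.

This takes $O(\log k)$ bits, with a constant independent of $C_0$. The index $j$ itself is not recorded.

## 6 Theoretical Analysis

Throughout this section, Assumptions 1–3 hold and Algorithm 1 is run with large $k$.

### 6.1 Preliminaries: The Clock, Implementability, and Reviews

**Lemma 3 (The clock).** *We have $|U|\ge\Lambda^k/k^C$. For each $0\le i\le b$, an index $j\ge2$ is determined by $\iota_j$, the first $i$ transitions of $u_j$, and the last $b-i$ transitions of $u_{j-1}$.*

**Lemma 4 (Implementability).** *Algorithm 1 is a $k$-context policy.*

**Lemma 5 (Reviews).** *Suppose that the regime equals $x$ from now on. Conditionally on any past, the following hold.*

1. *A Review$(x)$ that starts now lasts at most $Ck^3$ slots in expectation. It returns a wrong regime with probability at most $1/L$.*
2. *Any review that starts now returns $x$ with probability at least $1/2$.*
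3. *Any review in progress ends within $Ck^3L\psi_b(L)$ slots in expectation.*

Lemmas 3 and 4 are proved in Appendix E, and Lemma 5 in Appendix F.

### 6.2 Main Results: Regret as a Function of Context Length

**Theorem 4 (Tracking regret).** *For large $k$ and $\log L\le|U|$, and for every regime sequence and horizon, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le k^C\Big[\big(\chi_k+\psi_k(L)\big)T+L\psi_k(L)\,(S_T+1)\Big].$$

This theorem needs no lower bound on segment lengths. Suppose that there is no shared cycle, that $S\ge S_T+1$ is known, and that $T/S\to\infty$. Taking $L=\lceil T/S\rceil$ shows that a context of length $(1+o(1))\log_\Lambda\log(T/S)$ gives regret $\sqrt{ST}\,(\log\log(T/S))^{O(1)}$.

*Proof sketch.* By (2), false alarms occur at rate $O(\chi_b+\psi_b)$, and each costs $O(k^3)$ slots. Each switch costs $O(k^3L\psi_b)$ slots. Lemma 2 replaces $b$ by $k$. See Appendix G, which also proves the next theorem.

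**Theorem 5 (Two-sided bound).** *For all large $k$ and $L$,*
$$\frac{c}{k^2}\Big(e^{-C\Lambda^k}+\chi_k+\psi_k(L)\Big)\ \le\ \mathcal E(k,L)\ \le\ k^C\Big(e^{-\Lambda^k/k^C}+\chi_k+\psi_k(L)\Big).$$

To state the exponents, let $\varrho_{zy}(\theta)$ be the spectral radius of the matrix whose $(s,s')$ entry is the sum of $P_y(e)^\theta P_z(e)^{1-\theta}$ over the transitions $e=(s,\pi_z(s),o,s')$ of positive probability. Define
$$\gamma(\kappa)=\min_{z\ne y}\ \inf_{\theta\ge1}\frac{\theta+\kappa\log\varrho_{zy}(\theta)}{2\theta-1},\qquad K=\min_{z\ne y}(\log\varrho_{zy})'(1).$$
Here $K$ is the smallest Kullback–Leibler rate of a new regime relative to the old one, measured under the old expert.

**Corollary 1 (Regret exponents).** *Let $L\to\infty$ and $k=k(L)$, and put $k^*=\log_\Lambda\log L$.*

1. *If $k^*-k\to\infty$, then $\mathcal E(k,L)=L^{-o(1)}$.*
2. *If there is a shared cycle and $k=o(\log L)$, then $\mathcal E(k,L)=L^{-o(1)}$.*
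3. *If there is no shared cycle and $k^*+C\log k^*\le k=o(\log L)$, with $C$ large enough, then $\mathcal E(k,L)=L^{-1/2+o(1)}$.*
4. *If $k/\log L\to\kappa\in(0,\infty)$, then $\mathcal E(k,L)=L^{o(1)}\big(\chi_k+L^{-\gamma(\kappa)}\big)$. Moreover $1/2\le\gamma(\kappa)\le1$, and $\gamma(\kappa)=1$ if and only if $\kappa K\ge1$.*

The proof is in Appendix H. Apart from its approximation terms, Theorem 5 of [1] states a long-run regret of order $1/L$ per slot. Corollary 1 shows that, for any fixed $\epsilon>0$, no context shorter than $(1-\epsilon)(\log L)/K$ attains that rate when $K>0$.

## 7 Worked Examples

**Example A (Choosing a channel).** There is one state and two actions, with Bernoulli costs. The means are $(1/4,3/4)$ in regime 1 and $(3/4,1/4)$ in regime 2. Here $\Lambda=4$, there is no shared cycle, and $\varrho(\theta)=(3^\theta+3^{1-\theta})/4$.

The regret exponent jumps from $0$ to $1/2$ near $k=\log_4\log L$. For $k\sim\kappa\log L$ with $\kappa\le1/\log(16/3)$, it equals $(1+\kappa\log3)/2$. It reaches $1$ at $k\sim2\log_3L$.

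**Example B (Adding a recovery state).** In state $s_0$ the costs are as in Example A, and the next state is independently uniform on $\{s_0,s_1\}$. In state $s_1$, action $a\in\{0,1\}$ costs $a$, and the system stays in $s_1$ with probability $q<1$.

For $q=0$ there is no shared cycle and $\Lambda=2+2\sqrt3$. For $q>0$, both experts follow the loop at $s_1$, and $\chi_k=q^{k-1}$. Thus any fixed $q>0$ raises the context length needed for polynomially small regret from $\Theta(\log\log L)$ to $\Theta(\log L)$.

## 8 Conclusion

For finite RS-MDPs satisfying Assumptions 1–3, capacity, forgetting and detection determine the regret of finite-context policies. In particular, the context length needed for tracking depends on whether two experts agree along a cycle. We leave open the polynomial factors in Theorem 5, as well as unknown regimes, ties between optimal actions, and infinite-state queueing models.

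## A Proofs of Lemmas 1 and 2, and a Deviation Identity

**Proof of Lemma 1.** In a finite MDP whose stationary policies are irreducible, the average-cost optimality equation has a solution [19, Ch. 8]. That is, there is a function $h_z$ such that, with $J_z$ the optimal average cost,
$$A_z(s,a)=\mathbb E_z[o+h_z(s')\mid s,a]-h_z(s)-J_z\ge0.$$
The average cost of a stationary policy is $J_z$ plus the stationary mean of $A_z$. By irreducibility and uniqueness, $A_z(s,a)=0$ exactly when $a=\pi_z(s)$.

Let $a_-$ and $a_+$ be the smallest and largest positive values of $A_z(s,a)$. Let $H=\max_z(\max h_z-\min h_z)$. Telescoping $h_z$ over each segment shows that the expected cost of any policy is within $H(S_T+1)$ of
$$\sum_{t\le T}J_{z_t}+\mathbb E\sum_{t\le T}A_{z_t}(s_t,a_t).$$
The second sum vanishes for the benchmark. Subtracting proves the lemma. ∎

**Proof of Lemma 2.** (1) For every regime $x$, we have $\sum_{w\in\mathcal W_k^z}P_x(w)=n$. Taking $f\equiv1/(n\sqrt L)$ gives the upper bound, and $P_yf\le n$ gives the bound $1/(nL)$. The remaining bound follows from $P_zf\ge p^kP_yf$ and the AM–GM inequality.

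(2) Given $f$ on $\mathcal W_{k+1}^z$, let $f'(w)$ be its maximum over the one-step extensions of $w$. Then $P_yf'\ge P_yf$ and $P_zf'\le P_zf/p$. Hence $\psi_k\le\psi_{k+1}/p$.

A path in $\mathcal W_k^z\cap\mathcal W_k^y$ contains a cycle among its first $n$ transitions. Traverse that cycle twice and cut the result to length $k+1$. The new path follows both experts, and its probability in each regime is at least $p^n$ times the old one. The old path can be recovered from the new path, the position and length of the cycle, and the fewer than $n$ transitions cut off. So the map is at most $C$-to-one, and $\chi_k\le C\chi_{k+1}$.

(3) Every path of length at least $n$ contains a cycle, which gives the first claim. Repeating a shared cycle gives $\chi_k\ge p^k$. Finally, a path that follows two experts never acts in a state where they differ. Under either expert, such a state is reached with probability at least $\alpha$ every $n_0$ slots. Hence $\chi_k\le Ce^{-ck}$. ∎

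**A deviation identity.** Fix a policy, an expert $z$, and a history up to the start of slot $\tau$. Suppose the regime is $x$ from slot $\tau$ on. Let $w\in\mathcal W_j^z$ start at $s_\tau$. Let $\delta_i(w)$ be the probability that the policy deviates from $\pi_z$ when the history is continued by the first $i$ transitions of $w$. Summing over the paths without a deviation gives
$$\Pr\big(\text{deviation from }\pi_z\text{ in }[\tau,\tau+j]\big)=\sum_wP_x(w)\Big[1-\prod_{i=0}^j\big(1-\delta_i(w)\big)\Big].\tag{3}$$
The bracket does not depend on $x$ and is at least $\max_i\delta_i(w)$. Equivalently, the agent can be coupled with the chain of expert $z$ until its first deviation.

## B Proof of Theorem 1

Fix $z\ne y$. In a constant regime $x$, the context is a Markov chain with some transition matrix $Q_x$. By Assumption 1, the reachable contexts are the same in both regimes, and $pQ_z\le Q_y\le Q_z/p$ entrywise. Their number is $W\le C\Lambda^k$. Let $\mu_x$ be the Cesàro limit of the law of the context.

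**Step 1: $\mu_y\ge p^{2W}\mu_z$.** We use an entrywise perturbation argument; compare [5, 18]. Add to both chains a jump to the initial context with probability $\epsilon$. They become irreducible, and their stationary laws tend to $\mu_z$ and $\mu_y$ as $\epsilon\to0$.

Transform one matrix into the other one row at a time. For a context $v$, the stationary law of the current matrix $Q$ is proportional to the vector
$$\nu(v)=1,\qquad \nu(v')=\sum_{v''\ne v}Q(v,v'')\,N(v'',v')\quad(v'\ne v).$$
Here $N(v'',v')$ is the expected number of visits to $v'$, starting from $v''$, before hitting $v$. It does not depend on row $v$. Changing row $v$ therefore multiplies each entry of $\nu$ by a factor in $[p,1/p]$, and each stationary probability by at least $p^2$. Change all $W$ rows and let $\epsilon\to0$.

**Step 2: One regime has many mistakes.** Let $d_x(x')$ be the long-run frequency, in regime $x$, of actions that differ from $\pi_{x'}$. Step 1 gives $d_y(y)\ge p^{2W}d_z(y)$.

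Consider any $n_0+1$ consecutive slots in regime $z$. With probability at least $\alpha$, the agent either deviates from $\pi_z$ or reaches a state where $\pi_z\ne\pi_y$. In such a state, every action differs from one of the two experts. Hence $d_z(z)+d_z(y)\ge\alpha/(n_0+1)$.

It follows that $\max\{d_z(z),d_y(y)\}\ge cp^{2W}$. Apply Lemma 1 to the corresponding constant regime sequence. ∎

## C Proof of Theorem 2

Let $(z,y)$ attain the maximum defining $\chi_k$. Extend each $w\in\mathcal W_k^z\cap\mathcal W_k^y$ by a shortest $\pi_z$-path to the set of states where $\pi_z\ne\pi_y$, and call the result $\bar w$. The extension has fewer than $n$ transitions, and it also follows $\pi_y$.

Since $\bar w$ has length at least $k$, it determines the policy's next action distribution. This distribution deviates with probability at least $1/2$ from one of the two experts. So for some $x\in\{z,y\}$, there is a set $\mathcal V$ of such paths $w$ for which that expert is $x$, with $\sum_{w\in\mathcal V}P_x(w)\ge\chi_k/2$.

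Keep the regime at $x$, and apply (3) to expert $x$ with $j=n_0+k+n$. The paths that traverse $\bar w$ immediately after their first $n_0$ transitions have total probability at least $\alpha p^nP_x(w)$. These sets of paths are disjoint for distinct $w$. Hence every $j+1$ consecutive slots contain a mistake with probability at least $\alpha p^n\chi_k/4$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 3

Let $(z,y)$ attain the maximum in (1), and write $\psi=\psi_k(L)$. For every $g:\mathcal W_k^z\to[0,1]$,
$$P_zg\le\psi/2\quad\Longrightarrow\quad P_yg\le\frac2{L\psi}.\tag{4}$$

**Step 1: The policy's alarm rule.** Let $f(w)$ be the probability of deviating from $\pi_z$ in context $w\in\mathcal W_k^z$. Suppose $P_zf>\psi/2$. By (3), in the constant regime $z$ every $n_0+k+1$ slots then contain a mistake with probability at least $\alpha\psi/2$, and we are done. So by (4) we may assume $P_yf\le2/(L\psi)$.

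**Step 2: Quiet slots.** Fix the regimes before slot $\tau$. Let $G_x(\tau)$ be the probability of a deviation from $\pi_z$ in $[\tau,\tau+k]$ if the regime is $x$ from $\tau$ on. Averaging (3) over the past gives $G_x(\tau)=P_xg$, for a function $g:\mathcal W_k^z\to[0,1]$ that does not depend on $x$. Call $\tau$ *quiet* if $G_z(\tau)\le\psi/2$.

Put $R=\max\{R_0,\lfloor\alpha L\psi/4\rfloor\}$, where $R_0\ge2n_0$ is an integer constant with $a_-\alpha R_0\ge32H$. Then $R\ge\alpha L\psi/8$. By Lemma 2, $R\le L$ for large $L$.

We claim that after a switch to $y$ at a quiet slot, the agent deviates from $\pi_z$ in the next $R$ slots with probability at most $\alpha/2$.

- Suppose $R>R_0$. By (4), the slots up to $\tau+k$ together contribute at most $2/(L\psi)$. A first deviation in any given later slot has probability at most $P_yf\le2/(L\psi)$. The total is at most $2R/(L\psi)\le\alpha/2$.
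- Suppose $R=R_0$. Then $\psi\le C/L$. For $k\ge R_0$, identity (3) bounds the probability by $p^{-R_0}G_z(\tau)\le C/L$. This is at most $\alpha/2$ for large $L$.

Now fix a state where $\pi_z\ne\pi_y$, and let $n_0\le i<R$. By the coupling in Appendix A, with probability at least $\alpha/2$ the agent is in that state in slot $\tau+i$ and plays the action of $\pi_z$. So the switch causes at least $\alpha R/4$ mistakes in expectation.

**Step 3: The regime sequence.** We build the sequence in phases. A phase starts in some slot $t_0$ with regime $z$.

If some $\tau\in[t_0+L,t_0+2L)$ is quiet, use regime $y$ on $[\tau,\tau+L)$ and end the phase. Counting its two switches, this phase contributes at least
$$a_-\alpha R/4-4H\ge a_-\alpha R/8\ge cL\psi$$
to the lower bound of Lemma 1.

Otherwise keep regime $z$ for $2L+k$ slots and end the phase. The $L$ probabilities $G_z(\tau)$ each exceed $\psi/2$, and each slot lies in at most $k+1$ of the intervals $[\tau,\tau+k]$. So this phase has no switch and at least $L\psi/(2k+2)$ expected mistakes.

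All segments have length at least $L$. Each phase lasts at most $3L+k\le4Lk$ slots and contributes at least $cL\psi/k$. Hence $\limsup_T\mathrm{Reg}(T)/T\ge c\psi/k^2$. ∎

## E Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $B_0$ count the transitions with action $0$. Both $B_0$ and $B$ are irreducible, $B_0\le B$, and $B_0\ne B$. So the spectral radius $\Lambda_0$ of $B_0$ is less than $\Lambda$.

At most $Ck\Lambda^b(\Lambda_0/\Lambda)^r$ paths of length $b$ contain $0^r$ in their action word. For large $C_0$, this is less than half the number of paths of length $b$ from $s^\circ$. Hence $|U|\ge c\Lambda^b\ge\Lambda^k/k^C$.

If $\iota_j\le i$, the two given pieces concatenate to $u_j$. If $\iota_j>i$, then $u_j$ and $u_{j-1}$ have different suffixes of length $b-i$. Words with a common suffix are consecutive in colexicographic order. So $u_{j-1}$ is the last word in $U$ with the given suffix. ∎

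**Proof of Lemma 4.** The algorithm randomizes only during rests, where its action reveals the outcome. Its internal state at one time, together with the later transitions, therefore determines all its later states. If the context is shorter than $k$, it is the whole history. Otherwise it suffices to recover the internal state at one position of the context.

*Step 1: Headers can be recognized.* Call $\ell$ consecutive transitions *header-shaped* if their action word has the form $0^r1*^{r-1}1$ and some state receives two different actions among the first $\ell-1$ of them. Every header is header-shaped.

Two distinct header-shaped stretches cannot overlap. Indeed, at any shift between $1$ and $2r$, the initial zeros of the later stretch would cover position $r+1$ or $2r+1$ of the earlier one.

Every header that is started is eventually completed. So a header-shaped stretch that is not a header meets no header, and lies inside one body. This is impossible: ticks do not contain $0^r$, and a rest follows one expert in all slots but its last.

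*Step 2: The context contains a complete header.* Take the last such header. Its message determines the internal state at its end, unless it announces a tick with $\iota_j\ne0$, in which case we must also find $j\ge2$.

Let $d$ transitions follow the header, and put $i=\max\{0,d-\ell\}$. At most $\ell-1$ of these transitions belong to a later header. All transitions of the tick except possibly its last agree with $u_j$. Hence $i<b$, and the first $i$ transitions after the header are those of $u_j$.

The header was immediately preceded by the whole of $u_{j-1}$. The context contains $k-\ell-d\ge b-i$ transitions before the header. Lemma 3 now gives $j$.

*Step 3: The context contains no complete header.* Then positions $\ell,\dots,k-\ell+1$ lie in one body. There are $b+2$ of them, so that body is a rest, with some expert $z$.

Let $w$ be the first $b$ of these transitions. The next transition is not the last one of the rest, so $f_z(w)<1$. Hence $z$ is the owner of $w$. This identifies the internal state just after $w$.

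Thus the action distribution is a function of the context on every run of positive probability. On other contexts, define it arbitrarily. ∎

## F Proof of Lemma 5

**Step 1: Probes.** Fix $y\ne x$. For an action $a$, let $\Gamma_a(s,s')$ be the sum of $\sqrt{P_x(e)P_y(e)}$ over the transitions $e=(s,a,o,s')$. This matrix is irreducible and substochastic.

The two regimes have different laws, by Assumption 3. So some $\Gamma_a$ has a row sum below $1$, and hence spectral radius below $1$. The probability that $y$ is at least as likely as $x$ after the probe is at most $\sum_w\sqrt{P_x(w)P_y(w)}$, summed over the possible probe paths. This is at most $Ck^{-cC_1}$.

For large $C_1$, the guess is therefore wrong with probability at most $\beta=k^{-3}$, from any starting state. Put $\eta=\beta/(\alpha(1-\beta))$, which is at most $1/(4k^2)$ for large $k$.

**Step 2: Attempts.** Let $N=2^i$ and $V=\prod_{j<N}P_x(u_j)$. Whatever happened in its probe, a header ends in $s^\circ$ with conditional probability at least $\alpha$. Tick $j$ succeeds with probability $P_x(u_j)$ from $s^\circ$, and with probability $0$ from other states. So, given any past, a new Attempt$(i)$ satisfies
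$$\Pr(\text{right vote})\ge V\big(\alpha(1-\beta)\big)^N,\qquad \Pr(\text{wrong vote})\le V\beta^N.$$
Summing over successive attempts, the next vote is wrong with conditional probability at most $\eta^N$.

**Step 3: Stages.** A new batch consists entirely of right votes with probability at least $1-k^2\eta\ge1/2$. It consists entirely of wrong votes with probability at most $\eta^{Nk^2}$. Hence a new stage uses at most two batches in expectation, and
$$\Pr(\text{Stage}(i)\text{ returns a wrong regime})\le2\eta^{Nk^2}\le e^{-k^22^i}.\tag{5}$$

An attempt lasts at most $Nk$ slots and casts a vote with probability at least $(\alpha/2)^Np^{k(N-1)}$. From any point of a stage, it remains to finish the current attempt and at most three batches in expectation. The expected remaining time is therefore at most
$$D_i=Ck^3e^{Ck(2^i-1)}.$$

**Step 4: Reviews.** Review$(x)$ reaches stage $i\ge1$ only if stage $i-1$ was wrong. For large $k$, its expected length is thus at most
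$$D_0+\sum_{i\ge1}e^{-k^22^{i-1}}D_i\le Ck^3.$$
It returns a wrong regime only if stage $m$ is wrong. By (5), this has probability at most $1/L$. This proves (1).

With probability at least $1-\sum_ie^{-k^22^i}\ge1/2$, no stage of a new review is wrong. This proves (2).

For (3), the expected remaining time is at most $\sum_{i\le m}D_i$. If $m=0$, this is $Ck^3$, and $L\psi_b(L)\ge1/n$ by Lemma 2. If $m\ge1$, then $\log L>k^2$ and $2^m<2k^{-2}\log L$. For large $k$, it follows that
$$\sum_{i\le m}D_i\le Ck^3L^{2C/k}\le Ck^3L^{1/4},\qquad L\psi_b(L)\ge p^{k/2}L^{1/2}\ge L^{1/4}.\qquad∎$$

## G Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Write $\psi_b=\psi_b(L)$. Consider a segment with regime $x$ and length $\tau$, cut off at $T$. In bounding its mistakes, we may suppose that the regime stays at $x$ afterwards. Call a rest *right* if its expert is $x$, and *wrong* otherwise. Within the segment, a right rest has no mistake except in its last slot.

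*Recovery.* By (2) and (3), from any point a wrong rest ends within $n_0+b+1$ slots with probability at least $\alpha/(L\psi_b)$. Its expected remaining length is thus at most $CkL\psi_b$. By Lemma 5(2) and 5(3), from any point outside a right rest, the expected time until a right rest begins is at most
$$X=Ck^3L\psi_b.$$

*Cost of a false alarm.* When a right rest ends, Lemma 5(1) bounds the expected time until the next right rest by
$$Ck^3+\ell+X/L\le C'k^3,$$
where we used $\psi_b\le2$.

*Number of false alarms.* At most one rest ends in the first $b$ slots of the segment. In any later slot, the last $b$ transitions equal a given $w$ with probability at most $P_x(w)$. By (2), a right rest ends in that slot with probability at most $Z(\chi_b+\psi_b)$.

The segment therefore has at most $X+Ck^3\big(1+\tau(\chi_b+\psi_b)\big)$ expected mistakes. Summing over segments, and using Lemma 1 and $L\psi_b\ge1/n$, gives
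$$\mathrm{Reg}(T)\le Ck^3\big[(\chi_b+\psi_b)T+L\psi_b(S_T+1)\big].$$
Since $k-b=O(\log k)$, Lemma 2(2) gives $\chi_b\le k^C\chi_k$ and $\psi_b\le k^C\psi_k(L)$. ∎

**Proof of Theorem 5.** The lower bound combines Theorems 1–3.

For the upper bound, Algorithm 1 is admissible by Lemma 4. If $\log L\le|U|$, apply Theorem 4 with $S_T\le T/L$.

Otherwise put $L'=\lfloor e^{|U|}\rfloor\le L$. Then $\mathcal E(k,L)\le\mathcal E(k,L')$, and the previous case applies to $L'$. By Lemma 2, $\psi_k(L')\le4e^{-|U|/2}$. Lemma 3 completes the proof. ∎

## H Proof of Corollary 1

We always have $\mathcal E\le1$, and $\mathcal E$ is nonincreasing in $k$. Part (1) follows from Theorem 1, since $\Lambda^k=o(\log L)$. Part (2) follows from Theorem 2 and $\chi_k\ge p^k$.

In parts (3) and (4), we have $k^C=L^{o(1)}$, and the first term on each side of Theorem 5 is at most $1/L\le n\psi_k(L)$. Hence
$$\mathcal E(k,L)=L^{o(1)}\big(\chi_k+\psi_k(L)\big).$$
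Part (3) now follows from Lemma 2.

For part (4), fix $z\ne y$. Write $\varrho=\varrho_{zy}$, let $v$ be the minimum in (1) for this pair, and put
$$g=\inf_{\theta\ge1}\frac{\theta+\kappa\log\varrho(\theta)}{2\theta-1}.$$
We show that $v=L^{-g+o(1)}$.

*Lower bound.* Fix $\theta\ge1$. By the Perron–Frobenius theorem,
$$\Phi=\sum_{w\in\mathcal W_k^z}P_y(w)^\theta P_z(w)^{1-\theta}=\Theta\big(\varrho(\theta)^k\big).$$
For the minimizing $f$, Hölder's inequality gives
$$\frac1{Lv}\le P_yf\le\Phi^{1/\theta}(P_zf)^{1-1/\theta}\le\Phi^{1/\theta}v^{1-1/\theta}.$$
Thus $v^{2\theta-1}\ge L^{-\theta}/\Phi$. Since $\theta$ was arbitrary, $v\ge L^{-g-o(1)}$.

*Upper bound.* Run expert $z$ in regime $y$ from a fixed state, and put $X_k=k^{-1}\log(P_y(w)/P_z(w))$. The transitions form a finite irreducible Markov chain. The large deviation theorem for its additive functionals [20, Theorem 3.1.2] implies, for all real $\xi$ and $\epsilon>0$,
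$$\liminf_k\frac1k\log\Pr(X_k>\xi-\epsilon)\ge-\sup_{\lambda\ge0}\{\lambda\xi-\log\varrho(1+\lambda)\}.$$
Take $\xi=(2g-1)/\kappa$. The definition of $g$, with $\theta=1+\lambda$, bounds the supremum by $(1-g)/\kappa$. So the set $\mathcal V$ of paths with $X_k>\xi-\epsilon$ satisfies
$$P_y(\mathcal V)\ge L^{g-1-o(1)},\qquad P_z(\mathcal V)\le e^{-k(\xi-\epsilon)}P_y(\mathcal V).$$
Let $f$ be the multiple of the indicator of $\mathcal V$ for which $P_yf=\min\{P_y(\mathcal V),\,(e^{k(\xi-\epsilon)}/L)^{1/2}\}$. Then
$$v\le2\big(e^{-k(\xi-\epsilon)}/L\big)^{1/2}+\frac1{LP_y(\mathcal V)}\le L^{-g+\kappa\epsilon/2+o(1)}.$$
Let $\epsilon\to0$. Maximizing over pairs gives $\psi_k(L)=L^{-\gamma(\kappa)+o(1)}$. Lemma 2(1) then gives $1/2\le\gamma(\kappa)\le1$.

Finally, $g=1$ if and only if $\kappa\log\varrho(\theta)\ge\theta-1$ for all $\theta\ge1$. The function $\log\varrho$ is convex and vanishes at $1$, so this holds exactly when $\kappa(\log\varrho)'(1)\ge1$. ∎
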